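\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\mix}{\mathrm{mix}}

\title{\huge A Short Convergence Proof for Decentralized LoRA Fine-Tuning via Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
RW-LoRA trains one pair of low-rank adapters by passing it along a random walk on a network. Its convergence theorem bounds the average squared gradient after $T$ rounds by $\widetilde{O}(\epsilon^2+L\tau/\sqrt T+L\tau/T)$, where $\tau$ is a mixing time. We give a short, self-contained proof. The two adapters are treated as one variable, and the walk is handled by a single observation: a time average that is almost unchanged by one step of the walk is close to its stationary value. The argument needs no delayed iterates, burn-in period, or Poisson equation. It also removes the $\epsilon^2$ term, the logarithmic factors, and the requirement $T\ge\tau^2$. Our bound holds for every stepsize, and an example shows that the rate above requires a lower bound on the stepsize, which the original statement leaves implicit.
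\end{abstract}

\section{Introduction}

Low-rank adaptation (LoRA) adjusts a frozen weight matrix by training a product $BA$ of two thin matrices \cite{hu}. When the data are spread over a network, the factors can be averaged by gossip \cite{declora}. Chen, Bhagat, Ayache, Bitar, Gong, and El Rouayheb \cite{rwlora} proposed instead to carry one copy of the factors along a random walk. Their main theorem gives a convergence rate for this algorithm, RW-LoRA, on non-convex objectives.

The analysis faces two obstacles. The loss is not globally smooth in $(A,B)$. Moreover, the current node is correlated with the current model, so the update is biased. The proof in \cite{rwlora} descends in one factor at a time and compares each round with the round $\tau$ steps earlier. It uses seven lemmas and several inequalities imported from \cite{even}.

We never compare iterates that are more than one round apart. The descent inequality controls the time average of a scalar function of the model and the node. Advancing the node by one step, with the model held fixed, barely changes such an average. A short contraction argument then replaces the node by a stationary one.

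This paper contributes the following.
\begin{compactenum}[(i)]
\item We prove an explicit bound (Theorem~\ref{thm:main}) from two elementary lemmas and one descent inequality. It gives the rate of \cite[Theorem~1]{rwlora} under fewer hypotheses (Corollary~\ref{cor:rate}).
\item We show that the term of order $1/(\eta T)$ in our bound is necessary (Proposition~\ref{prop:lower}). Hence the stepsize condition in \cite{rwlora} must be read as fixing the order of $\eta$.
\end{compactenum}

\section{System Model}

The nodes $\cV=[N]$ of a graph cooperate to minimize
\begin{align*}
f(W)=\sum_{v\in\cV}\pi_vf_v(W),\quad f_v(W)=\E_{\xi\sim\mathcal D_v}[F_v(W;\xi)].
\end{align*}
Here $\pi$ is a probability vector with $\pi_{\min}=\min_v\pi_v>0$, and $\mathcal D_v$ is the data distribution of node $v$. These distributions may differ from node to node.

\begin{definition}[Random walk and mixing time]
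The walk $\{v_t\}_{t\ge0}$ is a Markov chain on $\cV$ whose transition matrix $P$ satisfies $\pi P=\pi$. Its mixing time $\tau_{\mix}(\epsilon)$ is the least $t\ge1$ such that
\begin{align*}
\frac12\sum_{v\in\cV}|(P^t)_{uv}-\pi_v|\le\epsilon\quad\text{for all }u\in\cV.
\end{align*}
\end{definition}

We assume that $\tau_{\mix}(1/4)$ is finite. The chain need not be reversible, and $v_0$ is arbitrary.

\section{Preliminaries on LoRA}

\subsection{Low-Rank Adaptation}
Fix $W_0\in\R^{d_1\times d_2}$. We collect the factors $A\in\R^{r\times d_2}$ and $B\in\R^{d_1\times r}$ into $x=(A,B)$ and write
\begin{align*}
W(x)=W_0+BA,\quad \phi_v=f_v\circ W,\quad \phi=f\circ W.
\end{align*}
Matrices carry the Frobenius norm $|\cdot|$, and $|x|^2=|A|^2+|B|^2$. The bilinear map $J(x,Z)=(B^\top Z,ZA^\top)$ satisfies
\begin{align}\label{eq:J}
|J(x,Z)|\le|x|\,|Z|,\quad \nabla\phi_v(x)=J\big(x,\nabla f_v(W(x))\big).
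\end{align}

\subsection{Convergence of LoRA-based Fine-Tuning}
Ghiasvand et al.\ \cite{declora} analyzed gossip-based LoRA using smoothness in each factor separately, and \cite{rwlora} follows them. Mu and Klabjan \cite{mu} stacked the factors into one variable to study centralized gradient descent. We take the same viewpoint.

\subsection{Token-based Random-Walk Learning}
Two methods are standard for Markovian gradients. The first conditions on the iterate from one mixing time earlier \cite{duchi,sun,doan,even}. It has to control the drift over that window, the remaining bias, and the initial rounds. The second solves a Poisson equation and uses the regularity of its solution \cite{bmp,karimi}. The non-convex results closest to ours are \cite[Theorem~2]{even} and \cite[Theorem~2]{karimi}. Both assume global smoothness and one update per transition, so neither covers RW-LoRA directly.

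Our treatment of the walk, Lemma~\ref{lem:avg}, combines two older ideas. The invariance of limiting occupation measures underlies the asymptotic averaging arguments of Kurtz \cite{kurtz} and Borkar \cite{borkar}. The contraction step is the one behind perturbation bounds for stationary distributions \cite{seneta,mitro}. An estimate of the same form can be obtained from the Poisson equation; what we add is a direct finite-time derivation.

\section{The RW-LoRA Algorithm}

We recall the algorithm of \cite{rwlora}, with stepsize $\eta>0$ and $K\ge1$ local steps. In round $t=0,\dots,T-1$, node $v_t$ holds $x_t=(A^{(t)},B^{(t)})$ and sets $x_{t,0}=x_t$. For $k=0,\dots,K-1$, it draws a fresh sample $\xi_{t,k}\sim\mathcal D_{v_t}$ and computes
\begin{align*}
g_{t,k}&=J\big(x_{t,k},\nabla F_{v_t}(W(x_{t,k});\xi_{t,k})\big),\\
x_{t,k+1}&=x_{t,k}-\eta g_{t,k}.
\end{align*}
It then sends $x_{t+1}=x_{t,K}$ to a node $v_{t+1}$, whose conditional law given the past is $P_{v_t,\cdot}$.

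With $W^{(t)}=W(x_t)$, the stationarity measure of \cite{rwlora} is
\begin{align*}
\cE_T=\frac1T\sum_{t=1}^T\E\big[|\nabla_Af(W^{(t)})|^2+|\nabla_Bf(W^{(t)})|^2\big].
\end{align*}
The quantity in brackets equals $|\nabla\phi(x_t)|^2$.

\section{Theoretical Results}

We state the results first and list Assumptions~\ref{as:smooth}--\ref{as:factors} at the end of the section. In terms of their constants, put
\begin{align*}
R=\sqrt{a^2+b^2},\quad G=3cR,\quad M=3(c+LR^2).
\end{align*}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:factors} hold and $\tau\ge\tau_{\mix}(1/4)$. For every $T\ge1$ and $\eta>0$,
\begin{align}\label{eq:main}
\cE_T\le\frac{cR^2}{K\eta T}+5\tau G^2\Big(K\eta M+\frac1T\Big).
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:proof}. We now specialize to the setting of \cite{rwlora}, which allows any submultiplicative matrix norm and any $\eta\le1/(4L\sqrt T)$.

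\begin{corollary}\label{cor:rate}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:factors} hold in some matrix norm, and measure $\cE_T$ in that norm. Let $0<\epsilon<1/2$, $\tau\ge\tau_{\mix}(\pi_{\min}\epsilon)$, and $\eta=\theta/(4L\sqrt T)$ with $0<\theta\le1$. Then
\begin{align}\label{eq:rate}
\cE_T\le C\Big(\frac{L}{\theta\sqrt T}+\frac{L\tau}{\sqrt T}+\frac{L\tau}{T}\Big),
\end{align}
where $C$ depends only on $a,b,c,K$, the norm, and a positive lower bound on $L$.
\end{corollary}
\begin{proof}
If $N\ge2$, then $\pi_{\min}\epsilon<1/4$. If $N=1$, every mixing time is $1$. In both cases $\tau\ge\tau_{\mix}(1/4)$. For the Frobenius norm, the right side of \eqref{eq:main} equals
\begin{align*}
\frac{4cR^2}{K}\cdot\frac{L}{\theta\sqrt T}+\frac{5\theta KMG^2}{4L^2}\cdot\frac{L\tau}{\sqrt T}+\frac{5G^2}{L}\cdot\frac{L\tau}{T},
\end{align*}
which gives \eqref{eq:rate}. Any other norm is within a factor $\kappa$ of the Frobenius norm on the three matrix spaces involved. Apply Theorem~\ref{thm:main} with constants $\kappa a,\kappa b,\kappa c,\kappa^2L$ and the same $\eta$. Changing the norm in $\cE_T$ costs a further factor $\kappa^2$.
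\end{proof}

First, for fixed $\theta$, Corollary~\ref{cor:rate} gives the rate $\widetilde O(\epsilon^2+L\tau/\sqrt T+L\tau/T)$ of \cite[Theorem~1]{rwlora}. It does so without the $\epsilon^2$ term, the logarithms, or the hypothesis $T\ge\tau^2$. The statement in \cite{rwlora} suppresses the dependence on $\theta$ and on a lower bound for $L$, although both are present in the telescoped inequality of its appendix. Section~\ref{sec:lower} shows that $\theta$ cannot be omitted.

Second, our proof uses no estimate from \cite{rwlora}. This matters because the one-round inequality there contains the term $(a^2+b^2)(\sigma^2+c^2)/2$, with no factor of $\eta$. The telescoping step counts it once rather than $T$ times, so that argument appears incomplete as written.

Third, the choice $\eta=1/(K\sqrt{\tau T})$ in \eqref{eq:main} gives
\begin{align*}
\cE_T\le(cR^2+5MG^2)\sqrt{\tau/T}+5G^2\tau/T.
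\end{align*}
Thus the linear dependence on $\tau$ in the leading term of \eqref{eq:rate} comes from the stepsize. The factorization does not force it.

\begin{assumption}[Smoothness]\label{as:smooth}
For all $v,W,W'$,
$|\nabla f_v(W)-\nabla f_v(W')|\le L|W-W'|$.
\end{assumption}

\begin{assumption}[Stochastic gradients]\label{as:grad}
For all $v$ and $W$, a sample $\xi\sim\mathcal D_v$ satisfies
\begin{align*}
\E[\nabla F_v(W;\xi)]=\nabla f_v(W),\quad \E|\nabla F_v(W;\xi)|^2\le c^2.
\end{align*}
\end{assumption}

These are Assumptions~2 and~3 of \cite{rwlora}. Jensen's inequality gives $|\nabla f_v|\le c$. The separate variance bound $\sigma^2$ assumed in \cite{rwlora} therefore holds automatically with $\sigma=2c$, and we do not use it.

\begin{assumption}[Bounded factors]\label{as:factors}
Almost surely, $|A^{(t)}|\le a$ and $|B^{(t)}|\le b$ for $0\le t\le T$.
\end{assumption}

This is Assumption~5 of \cite{rwlora}. It bounds the factors only between rounds, and we assume nothing about the local iterates $x_{t,k}$. The initialization is arbitrary. For the Gaussian $A^{(0)}$ of \cite{rwlora}, which has unbounded support, the assumption and the results are read conditionally on $A^{(0)}$.

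\section{Necessity of the Stepsize Term}\label{sec:lower}

\begin{proposition}\label{prop:lower}
There is an instance with $L=c=K=1$, $a=b=2$, and all mixing times equal to $1$, such that for all $T\ge1$ and $0<\eta\le1/4$ the assumptions hold and
\begin{align*}
\cE_T\ge\tfrac1{64}\min\{1,1/(\eta T)\}.
\end{align*}
\end{proposition}
\begin{proof}
Take scalar factors, $W_0=0$, $x_0=(1,0)$, and two nodes with $P_{uv}=1/2$. Both nodes use the exact gradient $f_v'(w)=-z(w)$, where $z(w)=\min\{1,\max\{0,1-w\}\}$.

Put $s=A+B$, $d=A-B$, and $z=z(BA)$. A round multiplies $s$ by $1+\eta z$ and $d$ by $1-\eta z$. Hence $0\le d\le1\le s$, so $B\ge0$ and $A$ never falls below $1$. The iterate moves only if $BA=(s^2-d^2)/4<1$, which forces $s^2<5$. Therefore $s\le\frac54\sqrt5<3$ and $A,B\le2$ in every round.

For $t\le1/(2\eta)$ we have $s^2\le e<3$. Then $z\ge1/4$, and $|\nabla\phi(x_t)|^2\ge z^2A^2\ge1/16$. At least $\min\{T,1/(4\eta)\}$ of the indices $1\le t\le T$ are of this kind.
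\end{proof}

For example, $\eta=\epsilon=1/(4T)$ and $\tau=1$ meet the stated conditions of \cite[Theorem~1]{rwlora}, yet $\cE_T\ge1/64$ for every $T$. More generally, the term $L/(\theta\sqrt T)$ in \eqref{eq:rate} has the correct order whenever $\eta T\ge1$.

\section{Conclusion}
The convergence of RW-LoRA follows from one descent inequality in the pair $(A,B)$ and the near-invariance of time averages under one step of the walk. The averaging lemma uses only that the model moves slowly, so it is not specific to LoRA. The strongest remaining hypothesis is the boundedness of the factors, and it would be useful to know what survives without it.

\begin{thebibliography}{99}
\bibitem{hu} E.~J. Hu et al., ``LoRA: Low-rank adaptation of large language models,'' in \emph{Proc. ICLR}, 2022.
\bibitem{declora} S.~Ghiasvand, M.~Alizadeh, and R.~Pedarsani, ``Decentralized low-rank fine-tuning of large language models,'' arXiv:2501.15361, 2025.
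\bibitem{rwlora} X.~Chen, R.~Bhagat, G.~Ayache, R.~Bitar, Y.~Gong, and S.~El~Rouayheb, ``RW-LoRA: Communication-efficient decentralized LoRA fine-tuning via random walks,'' in \emph{Proc. IEEE ITW}, 2026, arXiv:2609.00078.
\bibitem{even} M.~Even, ``Stochastic gradient descent under Markovian sampling schemes,'' in \emph{Proc. ICML}, 2023. Numbering follows arXiv:2302.14428.
\bibitem{mu} S.~Mu and D.~Klabjan, ``On the convergence rate of LoRA gradient descent,'' arXiv:2512.18248, 2025.
\bibitem{duchi} J.~C. Duchi, A.~Agarwal, M.~Johansson, and M.~I. Jordan, ``Ergodic mirror descent,'' \emph{SIAM J. Optim.}, vol.~22, no.~4, 2012.
\bibitem{sun} T.~Sun, Y.~Sun, and W.~Yin, ``On Markov chain gradient descent,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{doan} T.~T. Doan, L.~M. Nguyen, N.~H. Pham, and J.~Romberg, ``Finite-time analysis of stochastic gradient descent under Markov randomness,'' arXiv:2003.10973, 2020.
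\bibitem{bmp} A.~Benveniste, M.~M\'etivier, and P.~Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{karimi} B.~Karimi, B.~Miasojedow, E.~Moulines, and H.-T. Wai, ``Non-asymptotic analysis of biased stochastic approximation scheme,'' in \emph{Proc. COLT}, 2019.
\bibitem{kurtz} T.~G. Kurtz, ``Averaging for martingale problems and stochastic approximation,'' in \emph{Applied Stochastic Analysis}. Springer, 1992.
\bibitem{borkar} V.~S. Borkar, ``Stochastic approximation with `controlled Markov' noise,'' \emph{Systems Control Lett.}, vol.~55, no.~2, 2006.
\bibitem{seneta} E.~Seneta, ``Perturbation of the stationary distribution measured by ergodicity coefficients,'' \emph{Adv. Appl. Probab.}, vol.~20, no.~1, 1988.
\bibitem{mitro} A.~Yu. Mitrophanov, ``Sensitivity and convergence of uniformly ergodic Markov chains,'' \emph{J. Appl. Probab.}, vol.~42, no.~4, 2005.
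\end{thebibliography}

\onecolumn
\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
We prove two lemmas, bound the change in $\phi$ over one round, and sum over the rounds. Write $\gamma=K\eta$ and $\cX=\{x:|x|\le R\}$, so that $x_0,\dots,x_T\in\cX$. Since the right side of \eqref{eq:main} increases with $\tau$, we take $\tau=\tau_{\mix}(1/4)$.

\subsection{Two lemmas}

\begin{lemma}[Smoothness]\label{lem:smooth}
For every $v$, every $x\in\cX$, and every $y$, not necessarily in $\cX$,
\begin{align*}
|\nabla\phi_v(x)|\le G,\qquad|\nabla\phi_v(y)-\nabla\phi_v(x)|\le M|y-x|.
\end{align*}
The same bounds hold for $\phi$.
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:J} and $|\nabla f_v|\le c$. For the second, let $\Delta=\nabla f_v(W(y))-\nabla f_v(W(x))$. By bilinearity,
\begin{align*}
|\nabla\phi_v(y)-\nabla\phi_v(x)|=\big|J\big(y-x,\nabla f_v(W(y))\big)+J(x,\Delta)\big|\le c|y-x|+R|\Delta|.
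\end{align*}
If $|y-x|\le R$, then $|\Delta|\le L|W(y)-W(x)|\le L(|x|+|y|)|y-x|\le3LR|y-x|$. Otherwise, $R|\Delta|\le2cR\le2c|y-x|$. Either case gives the claim, and averaging over $v\sim\pi$ gives it for $\phi$.
\end{proof}

For a function $h:\cX\times\cV\to\R$ and an $N\times N$ matrix $Q$, define
\begin{align*}
S(h)=\frac1T\sum_{t=0}^{T-1}\E\,h(x_t,v_t),\qquad(Qh)(x,u)=\sum_{v\in\cV}Q_{uv}h(x,v).
\end{align*}
Let $\Pi$ be the matrix all of whose rows equal $\pi$.

\begin{lemma}[Averaging]\label{lem:avg}
Suppose that $\E|x_{t+1}-x_t|\le\delta$ for $0\le t<T$. Let $\cH$ be the set of functions $h$ that satisfy $|h|\le H$ and are $\ell$-Lipschitz in $x$ for each $v$. Then
\begin{align*}
D:=\sup_{h\in\cH}|S(h-\Pi h)|\le2\tau\rho,\qquad\text{where }\rho=\ell\delta+\frac{2H}{T}.
\end{align*}
\end{lemma}
\begin{proof}
Let $h\in\cH$. The Markov property gives $\E\,(Ph)(x_t,v_t)=\E\,h(x_t,v_{t+1})$. Shifting the summation index by one, we get
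\begin{align}\label{eq:shift}
|S(h-Ph)|=\frac1T\bigg|\E\big[h(x_0,v_0)-h(x_T,v_T)\big]+\sum_{t=0}^{T-1}\E\big[h(x_{t+1},v_{t+1})-h(x_t,v_{t+1})\big]\bigg|\le\rho.
\end{align}
A matrix whose rows have $\ell_1$-norm at most $1$ maps $\cH$ into itself. This applies to $P$ and, by the definition of $\tau$, to $2(P^\tau-\Pi)$. So $\cH$ contains every $P^jh$, as well as $h'=2(P^\tau-\Pi)h$. Since $\Pi P=\Pi^2=\Pi$, we have $\Pi h'=0$, and hence
\begin{align*}
h-\Pi h=\sum_{j=0}^{\tau-1}\big(P^jh-P^{j+1}h\big)+\frac12\big(h'-\Pi h'\big).
\end{align*}
Apply $S$, use \eqref{eq:shift} for each $P^jh$, and take the supremum over $h$. This gives $D\le\tau\rho+D/2$. As $D\le2H$ is finite, $D\le2\tau\rho$.
\end{proof}

\subsection{Descent over one round}
If $\gamma c>1$, then $\gamma M>1$, and \eqref{eq:main} follows from $\cE_T\le G^2$. So assume $\gamma c\le1$, and write $\|Y\|_2=(\E|Y|^2)^{1/2}$.

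By \eqref{eq:J} and Assumption~\ref{as:grad}, $\|g_{t,k}\|_2\le c\|x_{t,k}\|_2$. Minkowski's inequality then gives $\|x_{t,k}\|_2\le(1+\eta c)^kR\le3R$ for $k\le K$. Thus $\|g_{t,k}\|_2\le G$, and
\begin{align}\label{eq:slow}
\|x_{t,k}-x_t\|_2\le k\eta G\qquad(0\le k\le K).
\end{align}
Define $q(x,v)=\langle\nabla\phi(x),\nabla\phi_v(x)\rangle$. Conditioning on the history before $\xi_{t,k}$ is drawn, and using Lemma~\ref{lem:smooth} and \eqref{eq:slow}, we obtain
\begin{align*}
\E\langle\nabla\phi(x_t),g_{t,k}\rangle=\E\langle\nabla\phi(x_t),\nabla\phi_{v_t}(x_{t,k})\rangle\ge\E\,q(x_t,v_t)-k\eta MG^2.
\end{align*}
Integrating the second bound of Lemma~\ref{lem:smooth} along the segment from $x_t$ to $x_{t+1}$ therefore gives
\begin{align}\label{eq:descent}
\E[\phi(x_{t+1})-\phi(x_t)]\le-\eta\sum_{k=0}^{K-1}\E\langle\nabla\phi(x_t),g_{t,k}\rangle+\frac M2\gamma^2G^2\le-\gamma\,\E\,q(x_t,v_t)+\gamma^2MG^2,
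\end{align}
where the last step uses $\sum_{k<K}k\le K^2/2$.

\subsection{Telescoping}
The function $f$ is $c$-Lipschitz and $|BA|\le R^2/2$ on $\cX$, so $\phi(x_0)-\phi(x_T)\le cR^2$. Summing \eqref{eq:descent} over $0\le t<T$ yields
\begin{align*}
S(q)\le\frac{cR^2}{\gamma T}+\gamma MG^2.
\end{align*}
By Lemma~\ref{lem:smooth}, on $\cX$ the function $q$ is bounded by $G^2$ and is $2MG$-Lipschitz in $x$. By \eqref{eq:slow}, Lemma~\ref{lem:avg} applies with $\delta=\gamma G$, so
\begin{align*}
S(\Pi q)\le S(q)+4\tau G^2\Big(\gamma M+\frac1T\Big).
\end{align*}
Finally, $(\Pi q)(x,v)=|\nabla\phi(x)|^2$. Moving the range of summation from $0,\dots,T-1$ to $1,\dots,T$ costs at most $G^2/T$. Hence
\begin{align*}
\cE_T\le S(\Pi q)+\frac{G^2}{T}\le\frac{cR^2}{\gamma T}+(4\tau+1)G^2\Big(\gamma M+\frac1T\Big),
\end{align*}
which implies \eqref{eq:main} because $\tau\ge1$. \hfill$\square$

\end{document}
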